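# A Fully Conjugate Subgradient Algorithm for Kernel Support Vector Machines with Optimal Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Sen bound the expected stopping time of their stochastic conjugate subgradient algorithm for kernel support vector machines (SVMs) by $O(1/\varepsilon^2)$. We study a variant that retains all of its directions and minimizes over their span. It stops within $1/\varepsilon$ iterations, for every data set and regularization weight, at a point with an exact subgradient of normalized length below $\varepsilon$. A stochastic version obtains such a subgradient for the population objective in $O(1/\varepsilon)$ iterations from $\tilde O(1/\varepsilon^2)$ observations. It needs no assumption on the dimension or on the smoothness of the distribution. We prove that the iteration bound is optimal among randomized algorithms based on kernel matrix–vector products, and that the sample size is optimal up to a logarithm. If it suffices to be near a point with a small subgradient, the number of products falls to $\tilde O(1/\sqrt\varepsilon)$.

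## 1. Introduction

A kernel SVM predicts a label $W\in\{-1,1\}$ from a feature $Z$ through a map $\phi$ into a separable Hilbert space $\mathcal H$. Write $X=W\phi(Z)$, and let $P$ be the law of $X$. The population problem is

$$\min_{\beta\in\mathcal H}\ g(\beta):=\frac\lambda2\|\beta\|^2+\mathbb E\,(1-\langle\beta,X\rangle)_+ .\tag{1.1}$$

For a sample $S=\{(z_i,w_i)\}_{i=1}^n$, put $x_i=w_i\phi(z_i)$, and define $g_S$ by replacing the expectation with the sample average. Substituting $\beta=\sum_i\alpha_i\phi(z_i)$ gives

$$f_S(\alpha):=\frac\lambda2\alpha^\top Q\alpha+\frac1n\sum_{i=1}^n\bigl(1-w_i(Q\alpha)_i\bigr)_+,\qquad Q_{ij}=\langle\phi(z_i),\phi(z_j)\rangle.\tag{1.2}$$

We call a multiplication of a kernel matrix by a vector a *kernel product*. It is the dominant cost of a subgradient evaluation.

The main theorem of Zhang and Sen [19, Theorem 3.13] states that their stochastic conjugate subgradient (SCS) algorithm reduces the Euclidean norm of its direction in $\alpha$-space below $\varepsilon$ in $O(1/\varepsilon^2)$ expected iterations. Their Theorem 3.14 asserts that the population objective then has a small subgradient at the final iterate. Their parameter choices require a sample size of order at least $\varepsilon^{-4}$.

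We use the same norm, divided by $\sqrt n$. For $v\in\mathcal H$, define

$$\|v\|_S^2=\frac1n\sum_{i=1}^n\langle v,x_i\rangle^2,\qquad \|v\|_P^2=\mathbb E\langle v,X\rangle^2 .$$

The subgradients of $f_S$ are the vectors $(\langle v,\phi(z_i)\rangle)_i$ with $v\in\partial g_S(\beta)$, and their Euclidean length is $\sqrt n\,\|v\|_S$. We call $\beta$ *$\varepsilon$-stationary for the sample* if some $v\in\partial g_S(\beta)$ has $\|v\|_S\le\varepsilon$. We call it *$\varepsilon$-stationary for the population* if some $v\in\partial g(\beta)$ has $\|v\|_P\le\varepsilon$. Remark 2 gives the comparison with [19] without the normalization.

### 1.1 First-order methods

Pegasos [15] and methods based on Nesterov's smoothing [12, 14] bound the objective gap. For a non-smooth function, a small gap does not imply a small subgradient. It yields only *near-stationarity*, meaning proximity to a point that has one.

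Karmarkar, O'Carroll and Sidford [10, Theorem 1.5] solve Euclidean composite games of bounded Frobenius norm with $O(\varepsilon^{-2/3})$ products, by removing large components of the matrix. Combined with recursive regularization [1], smoothing and their method give near-stationarity in $\tilde O(\varepsilon^{-1})$ and $\tilde O(\varepsilon^{-2/3})$ products, respectively. Here $\tilde O$ hides logarithmic factors. Logarithmic iteration counts are known in finite dimension under density assumptions [7], which we do not make.

### 1.2 Stochastic methods for exact stationarity

Ruan [13] proves uniform convergence of subdifferentials at rate $\tilde O(\sqrt{d/n})$ in dimension $d$. Areces, Duchi and Sommers study exact stationarity for general convex losses [2] and obtain it by a random linear tilt [3]. They also show that some dependence on the dimension is necessary in that generality. These results do not give a dimension-free bound for (1.1).

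We use a random tilt as well. Our analysis starts from the change of variables used for objective perturbation in differential privacy [6].

### 1.3 Conjugate and subspace methods

Wolfe's method [18], on which SCS is based, stops when a convex combination of subgradients at nearby points is small. Exact minimization over the span of earlier subgradients, which makes them orthogonal, is analyzed by Drori and Taylor [9]. Minimization of the hinge loss over random subspaces is analyzed, in terms of excess risk, in [8]. Our algorithm combines these two devices.

Two conventions hold throughout.

- We assume $\|X\|\le1$ and allow any $\lambda>0$. In particular, $\|v\|_S$ and $\|v\|_P$ are at most $\|v\|$. The problem in [19], with unit regularization weight and $\|\phi\|\le R$, rescales to this one with $\lambda=R^{-2}$ and tolerance $\varepsilon/R^2$.
- Arithmetic is exact, and convex subproblems formed from stored data are solved exactly. We count iterations, kernel products and observations.

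### 1.4 Contributions

(1) We reduce the stopping time from $O(1/\varepsilon^2)$ in expectation to at most $1/\varepsilon$ on every sample (Theorem 3.5). The final direction is the negative of an exact subgradient.

(2) We obtain population stationarity in $O(1/\varepsilon+\log(1/\delta))$ iterations from $O(\varepsilon^{-2}\log(1/(\varepsilon\delta)))$ observations, with probability $1-\delta$ (Theorem 3.7). The main step shows that, at a tilted minimizer over an $r$-dimensional subspace, sample subgradients have error $\tilde O(n^{-1/2}+r/n)$ (Theorem 3.2). An error of order $\sqrt{r/n}$ would instead lead to $\varepsilon^{-3}$ observations.

(3) We prove that $\Omega(1/\varepsilon)$ products and $\Omega(\varepsilon^{-2}\log(1/\delta))$ observations are necessary (Theorems 4.1 and 4.2).

(4) For near-stationarity in the same norm, which implies a Wolfe-type condition, we lower the exponent $2/3$ obtainable from [10] to $1/2$ (Theorem 3.6).

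Section 2 describes the algorithm, §3 proves the upper bounds, and §4 proves the lower bounds. Conclusions are in §5. None of the proofs relies on a result of [19].

## 2. Fully Conjugate Subgradient (FCS) Algorithm

The elements of $\partial g_S(\beta)$ are the vectors $\lambda\beta-\frac1n\sum_i s_ix_i$ with $s\in[0,1]^n$, where $s_i=1$ if $\langle\beta,x_i\rangle<1$ and $s_i=0$ if $\langle\beta,x_i\rangle>1$.

The algorithm maintains a subspace $V_k$ with orthogonal projection $\Pi_k$. It has a deterministic mode for (1.2) and a stochastic mode for (1.1). Each iteration has four components.

- **Function approximation.** The objective is $g_S-\langle\xi_k,\cdot\rangle$. In the deterministic mode, $\xi_k=0$. In the stochastic mode, $S$ is one i.i.d. sample, kept for the whole run, and $\xi_k$ is a fresh $N(0,\tau^2I)$ vector in $V_k$, with $\tau=4/\sqrt n$.

- **Choice of step.** In place of a line search, we compute
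$$\beta_k=\arg\min_{\beta\in V_k}\ \{g_S(\beta)-\langle\xi_k,\beta\rangle\}.\tag{2.1}$$
The multipliers $s$ of this quadratic program give $h_k=\frac1n\sum_is_ix_i$ such that $v_k=\lambda\beta_k-h_k$ belongs to $\partial g_S(\beta_k)$ and $\Pi_kv_k=\xi_k$. We set
$$d_k=\xi_k-v_k=(I-\Pi_k)h_k.\tag{2.2}$$

- **Direction finding.** In the deterministic mode, the new direction is $p_k=d_k$. These directions are orthogonal in $\mathcal H$, so their coefficient vectors are $Q$-conjugate. In the stochastic mode,
$$p_k=m^{-1/2}\sum_{j=1}^m\sigma_jX'_j,\tag{2.3}$$
with fresh observations $X'_j$ and independent uniform signs $\sigma_j$. This is a randomly signed sum of single-observation subgradients at the origin. It keeps $V_k$ independent of $S$.

- **Termination.** The stopping time is $T_\varepsilon=\inf\{k\ge0:\|d_k\|_S<\varepsilon\}$.

For $\varepsilon,\delta\in(0,1/2]$, the stochastic mode uses

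$$m=\lceil2/\varepsilon\rceil,\qquad K=\lceil512/\varepsilon+32\log(2/\delta)\rceil,$$

and the least $n$ such that

$$n\ge\frac{400L}{\varepsilon^2}+\frac{12K}{\varepsilon},\qquad L=\log\frac{16n(K+1)}\delta.\tag{2.4}$$

It draws at most $n+mK=O(\varepsilon^{-2}\log(1/(\varepsilon\delta)))$ observations in total.

> **Algorithm 1 (FCS).** Set $V_0=\{0\}$. For $k=0,1,\dots$:
>
> 1. Choose $\xi_k$, and compute $\beta_k$ and $d_k$ from (2.1)–(2.2).
> 2. If $\|d_k\|_S<\varepsilon$, or if $k=K$ in the stochastic mode, return $\beta_k$.
> 3. Set $V_{k+1}=V_k+\operatorname{span}\{p_k\}$.

**Remark 1.** Each direction is stored with its coefficients and its inner products with the $x_i$. An iteration then needs one kernel product for $h_k$ and, in the stochastic mode, one for $p_k$, using the kernel matrix of the observations drawn so far. Problem (2.1) is more work than a line search. It is, however, a linear SVM in at most $k$ variables and needs no further access to the kernel.

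## 3. Convergence Properties

We first compare sample and population subgradients at a tilted minimizer. We then bound the directions through the trace of the covariance operator. The rate and the optimality condition follow from these two facts. We use symmetrization, contraction, McDiarmid's inequality and Gaussian concentration in their standard forms [4].

### 3.1 Stochastic Approximation of Subdifferentials

The next lemma rests on a classical identity for random determinants [17].

**Lemma 3.1.** *Let $y_1,\dots,y_n$ be bounded i.i.d. vectors in $\mathbb R^r$, and let $M=\mathbb Ey_1y_1^\top$. Then*

$$\det\Bigl(\lambda I+\frac1n\sum_iy_iy_i^\top\Bigr)=\sum_{B\subseteq\{1,\dots,n\},\ |B|\le r}\omega_B,$$

*where $\omega_B\ge0$ depends only on $(y_i)_{i\in B}$, and $\sum_B\mathbb E\omega_B\le\det(\lambda I+M)$.*

*Proof.* The Cauchy–Binet formula gives the expansion with

$$\omega_B=\lambda^{r-|B|}n^{-|B|}\det(\langle y_i,y_j\rangle)_{i,j\in B}.$$

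If $|B|=j$, this Gram determinant is the sum of the squared $j\times j$ minors of $(y_i)_{i\in B}$. Expanding over pairs of permutations and using independence, the squared minor with row set $C$ has mean $j!\det M_{CC}$. Since $\binom nj j!\le n^j$,

$$\sum_B\mathbb E\omega_B\le\sum_{C\subseteq\{1,\dots,r\}}\lambda^{r-|C|}\det M_{CC}=\det(\lambda I+M).\qquad\square$$

**Theorem 3.2.** *Let $V\subseteq\mathcal H$ be a fixed subspace of dimension $r$, and let $S$ be an i.i.d. sample of size $n$. Let $\xi\sim N(0,\tau^2I)$ on $V$ be independent of $S$, where $\tau=4/\sqrt n$. Let $\hat\beta$ minimize $g_S-\langle\xi,\cdot\rangle$ over $V$. For every $L\ge1$, with probability at least $1-5ne^{-L}$, each element of $\partial g_S(\hat\beta)$ lies within*

$$\Delta=5\sqrt{L/n}+3r/n$$

*of $\partial g(\hat\beta)$ in the norm of $\mathcal H$.*

*Proof.* The loss terms of $g_S$ and $g$ are 1-Lipschitz, so we may assume $\Delta<2$. Then $\tau(\sqrt r+\sqrt{2L})<6$. Let $\mathcal E$ be the set of pairs $(S,\xi)$ satisfying

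$$\|\xi\|\le6,\qquad\max_i|\langle\xi,x_i\rangle|\le\tau\sqrt{2L}.$$

Gaussian tail bounds give $\mathbb P(\mathcal E^c)\le(2n+1)e^{-L}$. Put $\kappa=r/(n\tau)=r/(4\sqrt n)$. If $r=0$, integration over $V$ below means evaluation at $0$.

*(a) A fixed point.* For $t>0$, define

$$D_t(S,\beta)=\sup_{u\in\mathcal H,\ \|u\|\le1}\frac{(g_S-g)(\beta+tu)-(g_S-g)(\beta)}t .$$

This function is continuous in $\beta$. The difference quotient of the $i$th loss is a 1-Lipschitz function of $\langle u,x_i\rangle$ that vanishes at zero. Symmetrization and contraction therefore give $\mathbb ED_t(S,\beta)\le2/\sqrt n$. Replacing one observation changes $D_t$ by at most $2/n$.

Let $|B|\le r$, and write $x_B=(x_i)_{i\in B}$. Replacing $x_B$ by fresh copies changes $D_t$ by at most $2r/n$. McDiarmid's inequality, with $a=3\sqrt{L/n}+r/n$, then gives

$$\mathbb P\bigl(D_t(S,\beta)>\Delta\mid x_B\bigr)\le e^{-na^2/2}\le e^{-4L-6\kappa^2}.\tag{3.1}$$

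*(b) Change of variables.* For $\nu>0$, smooth the hinge loss to $\ell_\nu(z)=\nu\log(1+e^{(1-z)/\nu})$. The statistic $D_t$ is left unchanged. Let $G_S,G:V\to V$ be the gradients of the smoothed sample and population objectives restricted to $V$, and let $H_S,H$ be their Hessians. By strong convexity, $G_S$ and $G$ are $C^1$ diffeomorphisms of $V$. The smoothed tilted minimizer is $\hat\beta_\nu=G_S^{-1}(\xi)$.

Let $\varphi$ be the density of $\xi$. For $\beta\in V$, let $A_\beta$ be the event that $(S,G_S(\beta))\in\mathcal E$ and $D_t(S,\beta)>\Delta$. Substituting $\xi=G_S(\beta)$ gives

$$\mathbb P\bigl(\mathcal E,\ D_t(S,\hat\beta_\nu)>\Delta\bigr)=\int_V\mathbb E\bigl[\mathbf 1_{A_\beta}\,\varphi(G_S(\beta))\det H_S(\beta)\bigr]\,d\beta.\tag{3.2}$$

Fix $\beta$ and omit it from the notation. Let $\Pi$ be the projection onto $V$. Lemma 3.1, with $y_i=\ell_\nu''(\langle\beta,x_i\rangle)^{1/2}\,\Pi x_i$, gives

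$$\det H_S=\sum_{|B|\le r}\omega_B(x_B),\qquad\sum_B\mathbb E\omega_B\le\det H.\tag{3.3}$$

*(c) The density ratio.* Put $\zeta_i=\ell'_\nu(\langle\beta,x_i\rangle)\Pi x_i$ and

$$N=G_S-G=\frac1n\sum_i(\zeta_i-\mathbb E\zeta_i).$$

Since $\|N\|\le2$, the event $A_\beta$ is empty unless $\|G\|\le8$, which we now assume. Set $z=\|G\|_P/\tau$. Then $|\langle G,\mathbb E\zeta_i\rangle|\le\tau z$. On $A_\beta$ we also have

$$|\langle G,\zeta_i\rangle|\le|\langle G,x_i\rangle|\le\tau\sqrt{2L}+\|N\|.$$

For $|B|\le r$, define $Y_B=-\frac1{16}\sum_{i\notin B}\langle G,\zeta_i-\mathbb E\zeta_i\rangle$. Since $n\tau^2=16$, on $A_\beta$ we obtain

$$\begin{aligned}\log\frac{\varphi(G_S)}{\varphi(G)}&=-\frac{\langle G,N\rangle}{\tau^2}-\frac{\|N\|^2}{2\tau^2}\\&\le Y_B+\kappa\Bigl(\sqrt{2L}+\frac{\|N\|}\tau+z\Bigr)-\frac{\|N\|^2}{2\tau^2}\\&\le Y_B+L+3\kappa^2+z^2/8.\end{aligned}\tag{3.4}$$

The last line uses $\kappa\sqrt{2L}\le L+\kappa^2/2$, $\kappa y-y^2/2\le\kappa^2/2$ and $\kappa z\le2\kappa^2+z^2/8$.

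The variables $\theta_i=-\langle G,\zeta_i\rangle/8$ satisfy $|\theta_i|\le1$ and $\mathbb E\theta_i^2\le\|G\|_P^2/64$. From $e^\theta\le1+\theta+\theta^2$ on $[-1,1]$ we get $\mathbb Ee^{\theta_i-\mathbb E\theta_i}\le e^{\mathbb E\theta_i^2}$. Hence

$$\mathbb Ee^{2Y_B}\le e^{n\|G\|_P^2/64}=e^{z^2/4}.$$

The variable $Y_B$ is independent of $x_B$. Combining this bound with (3.1), (3.4) and the Cauchy–Schwarz inequality yields

$$\mathbb E\bigl[\mathbf 1_{A_\beta}\varphi(G_S)\mid x_B\bigr]\le e^{-L}\,\varphi(G)\,e^{z^2/4}.\tag{3.5}$$

*(d) Integration.* Multiply (3.5) by $\omega_B$, take expectations, and sum using (3.3). The right side of (3.2) is then at most

$$e^{-L}\int_V\varphi(G(\beta))\,e^{\|G(\beta)\|_P^2/(4\tau^2)}\det H(\beta)\,d\beta=e^{-L}\,\mathbb Ee^{\|\xi\|_P^2/(4\tau^2)}.$$

By Jensen's inequality, with $X$ independent of $\xi$, the last expectation is at most $\mathbb Ee^{\langle\xi,X\rangle^2/(4\tau^2)}\le\sqrt2$.

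*(e) Passing to the limit.* As $\nu\downarrow0$, the smoothed losses converge uniformly, so strong convexity gives $\hat\beta_\nu\to\hat\beta$. Continuity of $D_t$ and Fatou's lemma imply

$$\mathbb P\bigl(\mathcal E,\ D_t(S,\hat\beta)>\Delta\bigr)\le\sqrt2e^{-L}\qquad\text{for every }t>0.$$

Suppose some $v\in\partial g_S(\hat\beta)$ is farther than $\Delta$ from the closed convex set $\partial g(\hat\beta)$. Separation gives a unit vector $u$ whose directional derivatives satisfy

$$g_S'(\hat\beta;u)\ge\langle v,u\rangle>g'(\hat\beta;u)+\Delta .$$

Thus $D_t(S,\hat\beta)>\Delta$ for all sufficiently small $t$. A second application of Fatou's lemma bounds the total failure probability by $(2n+1+\sqrt2)e^{-L}\le5ne^{-L}$. $\square$

### 3.2 Trace Bounds for the Directions

A long $d_k$ identifies a direction outside $V_k$ along which the data have a large second moment.

**Lemma 3.3.** *In either mode, if $d_k\ne0$ and $e_k=d_k/\|d_k\|$, then*

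$$\|d_k\|^2\le\|d_k\|_S\le\|e_k\|_S^2 .$$

*Proof.* By (2.2) and $0\le s_i\le1$,

$$\|d_k\|^2=\langle d_k,h_k\rangle\le\frac1n\sum_i|\langle d_k,x_i\rangle|\le\|d_k\|_S.$$

Consequently $\|e_k\|_S^2=\|d_k\|_S^2/\|d_k\|^2\ge\|d_k\|_S$. $\square$

Random directions eventually leave no such direction outside their span. The proof follows Mendelson's small-ball method [11].

**Lemma 3.4.** *Let $0<\rho\le1$, $m\ge1/\rho$ and $k\ge256/\rho$. Let $V$ be spanned by $k$ independent vectors of the form (2.3). With probability at least $1-e^{-k/32}$,*

$$\|u\|_P^2\le\rho\|u\|^2\qquad\text{for all }u\perp V.$$

*Proof.* Let $U=\{u:\|u\|_P=1,\ \|u\|^2\le1/\rho\}$. A violation of the claim can be rescaled to lie in $U$, so assume $U$ is nonempty. For $u\in U$ and $p$ of the form (2.3),

$$\mathbb E\langle u,p\rangle^2=1,\qquad\mathbb E\langle u,p\rangle^4\le3+\frac{\mathbb E\langle u,X\rangle^4}m\le3+\frac1{\rho m}\le4.$$

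The function $\psi(t)=\min\{|t|,1\}$ is at least $t^2/2-t^4/16$, so $\mathbb E\psi(\langle u,p\rangle)\ge1/4$. Define

$$\Gamma=\sup_{u\in U}\Bigl[\mathbb E\psi(\langle u,p\rangle)-\frac1k\sum_{j=0}^{k-1}\psi(\langle u,p_j\rangle)\Bigr].$$

Since $\mathbb E\|p\|^2\le1$, symmetrization and contraction give $\mathbb E\Gamma\le2/\sqrt{\rho k}\le1/8$. McDiarmid's inequality gives $\mathbb P(\Gamma\ge1/4)\le e^{-k/32}$. Any $u\in U$ orthogonal to $V$ forces $\Gamma\ge1/4$. $\square$

### 3.3 Convergence Rate

**Theorem 3.5 (main theorem).** *Let $\lambda>0$ be arbitrary.*

*(a) In the deterministic mode, for every sample and every $\varepsilon>0$, each $-d_k$ belongs to $\partial g_S(\beta_k)$, and*

$$T_\varepsilon\le\frac{\operatorname{tr}Q}{n\varepsilon}\le\frac1\varepsilon .$$

*(b) In the stochastic mode, for every $P$, with probability at least $1-\delta$,*

$$T_\varepsilon\le K=\lceil512/\varepsilon+32\log(2/\delta)\rceil .$$

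*Proof.* (a) Since $\xi_k=0$, we have $-d_k=v_k$. Suppose the test fails at iterations $0,\dots,T-1$. The vectors $e_0,\dots,e_{T-1}$ are orthonormal, so Lemma 3.3 and Bessel's inequality give

$$T\varepsilon\le\sum_{k<T}\|d_k\|_S\le\frac1n\sum_{i=1}^n\sum_{k<T}\langle e_k,x_i\rangle^2\le\frac1n\sum_{i=1}^n\|x_i\|^2=\frac{\operatorname{tr}Q}n.$$

(b) For the analysis, continue the iteration to $k=K$ regardless of the test. By (2.4), $\sqrt{L/n}\le\varepsilon/20$ and $K/n\le\varepsilon/12$. We use four events, the last two of which are needed only in §3.4.

- **(E1)** $\|u\|_P^2\le(\varepsilon/2)\|u\|^2$ for all $u\perp V_K$.
- **(E2)** $\bigl|\|u\|_S^2-\|u\|_P^2\bigr|\le0.15\,\varepsilon\|u\|^2$ for all $u\in\mathcal H$.
- **(E3)** $\|\xi_k\|_S\le\varepsilon/2$ and $\|\xi_k\|_P\le\varepsilon/2$ for all $k\le K$.
- **(E4)** $\operatorname{dist}(v_k,\partial g(\beta_k))\le\varepsilon/2$ in $\mathcal H$ for all $k\le K$.

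By Lemma 3.4, (E1) fails with probability at most $\delta/2$.

The Hilbert–Schmidt norm of $\frac1n\sum_ix_i\otimes x_i-\mathbb E\,X\otimes X$ has mean at most $1/\sqrt n$ and bounded differences $2/n$. It exceeds $(1+\sqrt{2L})/\sqrt n\le0.15\varepsilon$ with probability at most $e^{-L}$. This handles (E2).

Each seminorm in (E3) exceeds $\tau(1+\sqrt{2L})\le\varepsilon/2$ with probability at most $e^{-L}$, by Gaussian concentration.

Since $V_k$ is independent of $S$, Theorem 3.2 applies conditionally on $V_k$, with $\Delta\le\varepsilon/2$. Thus (E4) fails with probability at most $5n(K+1)e^{-L}$.

All four events therefore hold except with probability at most $\delta/2+8n(K+1)e^{-L}=\delta$. On (E1) and (E2), either $d_K=0$, or Lemma 3.3 and $e_K\perp V_K$ give

$$\|d_K\|_S\le\|e_K\|_S^2\le0.65\,\varepsilon<\varepsilon.\qquad\square$$

**Remark 2.** The improvement in the exponent does not come from the normalization. By part (a), the unnormalized Euclidean norm in $\alpha$-space falls below $\varepsilon$ within $\sqrt n/\varepsilon$ iterations. Let $\bar x=\frac1n\sum_ix_i$. If $\bar x=0$, the origin is optimal. Otherwise, the Lipschitz constant $L_f$ assumed in [19] satisfies

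$$L_f\ge\|\nabla f_S(0)\|_2=\sqrt n\,\|\bar x\|_S\ge\sqrt n\,\|\bar x\|^2 .$$

Our bound is therefore at most $\|\bar x\|^{-2}L_f/\varepsilon$. The bound in [19] is proportional to $\zeta/\varepsilon^2$, where their parameter $\zeta$ grows at least linearly in $L_f$.

The output of the deterministic mode is itself $\varepsilon$-stationary. If a nearby stationary point is enough, as in Wolfe's test, fewer products suffice. The following result is proved in Appendix A.

**Theorem 3.6.** *Fix a sample and $\varepsilon,\eta,\delta\in(0,1)$, and let $J=\max\{1,\lceil\log_2(2/(\lambda\eta^2))\rceil\}$. A randomized algorithm using*

$$O\bigl(J/\sqrt\varepsilon+\log(1/\delta)\bigr)$$

*kernel products returns a point that, with probability at least $1-\delta$, is within $\mathcal H$-distance $\eta$ of an $\varepsilon$-stationary point for the sample.*

### 3.4 Optimality Condition

**Theorem 3.7.** *In the stochastic mode, with probability at least $1-\delta$, we have $T_\varepsilon\le K$, and the returned point has a population subgradient $v\in\partial g(\beta_{T_\varepsilon})$ with*

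$$\|v\|_S<2\varepsilon\qquad\text{and}\qquad\|v\|_P<3\varepsilon.$$

*Proof.* Assume (E1)–(E4), and let $k=T_\varepsilon$. By (E4), there is $v\in\partial g(\beta_k)$ with $\|v-(\xi_k-d_k)\|\le\varepsilon/2$. Together with (E3), this gives $\|v\|_S\le\|d_k\|_S+\varepsilon<2\varepsilon$. By (E2) and Lemma 3.3,

$$\|d_k\|_P^2\le\|d_k\|_S^2+0.15\,\varepsilon\|d_k\|^2\le1.15\,\varepsilon^2.$$

Hence $\|v\|_P\le\|d_k\|_P+\varepsilon<3\varepsilon$. $\square$

**Remark 3.** Stationarity for the sample alone does not give this conclusion. Take $\lambda=1/3$ and $X=(\sqrt2\,b_0+b_Z)/\sqrt3$, where the $b_j$ are orthonormal and $Z$ is uniform on $\{1,\dots,N\}$. If $N\gg n^2$, the observations are distinct with high probability.

In that case, $\hat\beta=\frac3{2n+1}\sum_ix_i$ has every sample margin equal to $1$. The choice $s_i=n/(2n+1)$ shows that $0\in\partial g_S(\hat\beta)$. Every unseen point has margin $2n/(2n+1)<1$. For $N\ge4n$, each $v\in\partial g(\hat\beta)$ and each $x$ in the support therefore satisfy

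$$\langle v,x\rangle\le\tfrac13-\tfrac23(1-n/N)\le-\tfrac16 .$$

The proof of [19, Theorem A.3] applies Hoeffding's inequality at an iterate computed from the same sample. The example shows that such a step is not valid in general. Theorem 3.2 replaces it here.

## 4. Lower Bounds

The first bound applies to every algorithm that accesses $Q$ only through products and returns a coefficient vector $\alpha$. It may use randomness and unlimited computation, including exact subspace minimization.

**Theorem 4.1.** *Let $0<\lambda\le1/4$, $0<\varepsilon\le\lambda/4$ and $n=\lfloor1/(13\varepsilon)\rfloor$. For any algorithm using at most $n/4-1$ kernel products, there is a sample of size $n$ on which its output is almost surely not $\varepsilon$-stationary.*

*Proof.* The assumptions give $n\ge1/(26\varepsilon)\ge1/(8\lambda)$. Take all labels equal to $1$, and let

$$Q=2\lambda\mathbf 1\mathbf 1^\top+\tfrac14\bigl(I-\mathbf 1\mathbf 1^\top/n\bigr)+M,$$

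where $M$ is uniform among symmetric matrices of operator norm at most $0.01$. Then $Q\succeq0.24I$ and $Q_{ii}\le1$, so $Q$ is an admissible kernel matrix.

*(a) Stationarity requires many exact margins.* Put $y=Q\alpha-\mathbf 1$, and suppose fewer than $n/2$ entries of $y$ vanish. With $t=s-\frac12\mathbf 1$, every element of $\partial f_S(\alpha)$ has the form

$$c=\lambda Q\alpha-\frac{Qs}n=\lambda y-\frac{Qt}n-\frac{M\mathbf 1}{2n}.$$

Here $t_i=-\frac12\operatorname{sign}y_i$ whenever $y_i\ne0$. Thus $t^\top y\le0$ and $\|t\|_2\ge\sqrt{n/8}$. It follows that

$$\|c\|_2\ge\frac{-t^\top c}{\|t\|_2}\ge\frac{0.24/\sqrt8-0.005}{\sqrt n}>\frac1{13\sqrt n}.$$

Hence $\|c\|_2/\sqrt n>\varepsilon$.

*(b) Few products cannot produce them.* Fix the algorithm's random seed, and append its output as a final query. By orthogonalizing, and replacing redundant queries with new ones, we may assume that the queries $u_1,\dots,u_q$ are orthonormal, that $q\le n/4$, and that $\alpha$ lies in their span.

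Fix a set $C$ of at least $n/2$ coordinates. We claim that $(Q\alpha)_C=\mathbf 1_C$ has probability zero. The law of $Q$ is absolutely continuous with respect to the Gaussian orthogonal ensemble. It therefore suffices to prove the claim for that ensemble, extending the algorithm measurably to all symmetric inputs.

By rotational invariance, conditionally on the first $j-1$ answers, the compression of $Q$ to $\{u_1,\dots,u_{j-1}\}^\perp$ is again a Gaussian orthogonal matrix; see [16]. Thus $Qu_j$ is conditionally a nondegenerate Gaussian on an affine space of codimension $j-1$. Its restriction $(Qu_j)_C$ has covariance of rank at least $|C|-j+1\ge j+1$.

Let $F_j=\operatorname{span}\{(Qu_i)_C:i\le j\}$. If $\mathbf 1_C\in F_q$, then at the first $j$ with $\mathbf 1_C\in F_j$ we have

$$(Qu_j)_C\in F_{j-1}+\operatorname{span}\{\mathbf 1_C\}.$$

This space is determined by the earlier answers and has dimension at most $j$, so the event has probability zero.

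A finite union over $j$ and $C$ shows that part (a) applies almost surely. Fubini's theorem then gives a fixed $Q$ on which the algorithm fails for almost every seed. $\square$

The second bound is the usual two-point argument.

**Theorem 4.2.** *Let $\lambda>0$ and $\varepsilon,\delta\in(0,1/4)$. Suppose an algorithm using $n$ observations returns, for every $P$, an $\varepsilon$-stationary point for the population with probability at least $1-\delta$. Then*

$$n\ge\frac{\log(1/(4\delta))}{16\varepsilon^2}.$$

*Proof.* Let $\mathcal H=\mathbb R$, and let $X\in\{-1,1\}$ have mean $\mu=\pm2\varepsilon$. Then $\|v\|_P=|v|$ and $g'(0)=-\mu$. By monotonicity of $\partial g$, every $\varepsilon$-stationary point has the sign of $\mu$. The algorithm therefore distinguishes two laws whose Kullback–Leibler divergence is at most $16\varepsilon^2$. The Bretagnolle–Huber inequality gives $2\delta\ge\frac12e^{-16n\varepsilon^2}$. $\square$

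## 5. Conclusion

For each fixed $\lambda\le1/4$, exact $\varepsilon$-stationarity for kernel SVM takes $\Theta(1/\varepsilon)$ kernel products in the normalized coefficient norm. Population stationarity takes $\tilde\Theta(1/\varepsilon^2)$ observations, and the stochastic mode of FCS meets both bounds at once.

These results concern a modified algorithm, and we do not claim that the two-term recursion of [19] has the same rate. They also depend on the norm: in the stronger norm of $\mathcal H$, Lemma 3.3 gives only $1/\varepsilon^2$ iterations. We leave open the optimal sample size in that norm and the optimality of the exponent $1/2$ in Theorem 3.6.

## References

[1] Z. Allen-Zhu, *How to make the gradients small stochastically: Even faster convex and nonconvex SGD*, NeurIPS, 2018.

[2] F. Areces, J. Duchi, and M. Sommers, *Finding a stationary point of a stochastic convex problem*, arXiv:2607.06883, 2026.

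[3] F. Areces, J. C. Duchi, and M. Sommers, *Random tilts to find stationary points in stochastic convex optimization*, arXiv:2609.17798, 2026.

[4] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*, Oxford University Press, 2013.

[5] A. Chambolle and T. Pock, *On the ergodic convergence rates of a first-order primal–dual algorithm*, Math. Program., 159 (2016).

[6] K. Chaudhuri, C. Monteleoni, and A. D. Sarwate, *Differentially private empirical risk minimization*, J. Mach. Learn. Res., 12 (2011).

[7] X. Chen, O. Fu, J. Tu, and Y. Zhang, *Subgradient methods for nonsmooth sample average approximation*, arXiv:2611.02534, 2026.

[8] A. Della Vecchia, E. De Vito, J. Mourtada, and L. Rosasco, *The Nyström method for convex loss functions*, J. Mach. Learn. Res., 25 (2024).

[9] Y. Drori and A. B. Taylor, *Efficient first-order methods for convex minimization: A constructive approach*, Math. Program., 184 (2020).

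[10] I. Karmarkar, L. O'Carroll, and A. Sidford, *Solving zero-sum games with fewer matrix-vector products*, arXiv:2509.04426, 2025.

[11] S. Mendelson, *Learning without concentration*, J. ACM, 62 (2015).

[12] Y. Nesterov, *Smooth minimization of non-smooth functions*, Math. Program., 103 (2005).

[13] F. Ruan, *On the uniform convergence of subdifferentials in stochastic optimization and learning*, arXiv:2405.10289, 2024.

[14] A. Saha, X. Zhang, and S. V. N. Vishwanathan, *Lower bounds for BMRM and faster rates for training SVMs*, arXiv:0909.1334, 2009.

[15] S. Shalev-Shwartz, Y. Singer, N. Srebro, and A. Cotter, *Pegasos: Primal estimated sub-gradient solver for SVM*, Math. Program., 127 (2011).

[16] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC, 2018.

[17] H. R. van der Vaart, *A note on Wilks' internal scatter*, Ann. Math. Statist., 36 (1965).

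[18] P. Wolfe, *A method of conjugate subgradients for minimizing nondifferentiable functions*, in Nondifferentiable Optimization, Springer, 1975.

[19] D. Zhang and S. Sen, *The stochastic conjugate subgradient algorithm for kernel support vector machines*, arXiv:2407.21091, 2024.

## Appendix A. Proof of the near-stationarity bound

The proof combines removal of the dominant directions, as in [10], with recursive regularization, as in [1]. We use the following consequence of [5, Theorem 1].

Let $\mathcal L(y,s)=F(y)+\langle By,s\rangle-\Psi(s)$ on Euclidean spaces, with $F$ and $\Psi$ proper, closed and convex. Choose step sizes $a,b>0$ with $ab\|B\|^2\le1$. After $N$ primal–dual steps from $(y^0,s^0)$, the averaged iterates satisfy

$$\mathcal L(\bar y,s)-\mathcal L(y,\bar s)\le\frac1N\Bigl(\frac{\|y-y^0\|^2}a+\frac{\|s-s^0\|^2}b\Bigr)\quad\text{for all }y,s.\tag{A.1}$$

Each step applies $B$, $B^*$ and the proximal maps of $F$ and $\Psi$ once.

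*Proof of Theorem 3.6.* Work in the span of the sample, and set $\rho=\sqrt\varepsilon/J$. Apply Lemma 3.4 to the empirical distribution. Using $O(1/\rho+\log(1/\delta))$ products, we obtain a subspace $V$, with projection $\Pi$, such that with probability at least $1-\delta$,

$$\|y\|_S\le\sqrt\rho\,\|y\|\qquad\text{for all }y\in V^\perp.\tag{A.2}$$

Assume (A.2). Give $\mathbb R^n$ the inner product $\frac1n\sum_is_is_i'$, and define $A\beta=(\langle\beta,x_i\rangle)_i$. For $y\in V^\perp$, the minimax theorem gives

$$\Phi_0(y):=\min_{u\in V}g_S(u+y)=\frac\lambda2\|y\|^2+\max_{s\in[0,1]^n}\Bigl\{\langle s,\mathbf 1-Ay\rangle-\frac{\|\Pi A^*s\|^2}{2\lambda}\Bigr\}.$$

This has the form required for (A.1), with $B=-A|_{V^\perp}$ and $\|B\|\le\sqrt\rho$. Every feasible $s$ has norm at most $1$.

Put $\gamma=\varepsilon/(J\sqrt\rho)$ and $y_0=0$. Since $\Phi_0\ge0$ and $\Phi_0(0)\le1$, the inequality

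$$\Phi_j(y_j)-\min\Phi_j\le2^{-j}\tag{A.3}$$

holds for $j=0$. Given (A.3), define $\Phi_{j+1}(y)=\Phi_j(y)+\gamma\|y-y_j\|$. Its minimizer $y^*$ satisfies

$$\gamma\|y^*-y_j\|\le\Phi_j(y_j)-\Phi_j(y^*)\le2^{-j}.$$

Write $D=2^{-j}/\gamma$. Run $N=\lceil4/\sqrt\varepsilon\rceil$ primal–dual steps on $\Phi_{j+1}$ from $(y_j,0)$, with $a=D/\sqrt\rho$ and $b=1/(D\sqrt\rho)$. Let $y_{j+1}$ be the primal average. Taking $y=y^*$ and maximizing over $s$ in (A.1) gives

$$\Phi_{j+1}(y_{j+1})-\min\Phi_{j+1}\le\frac{2D\sqrt\rho}N=\frac{2^{1-j}}{N\sqrt\varepsilon}\le2^{-j-1}.$$

Thus (A.3) holds for all $j\le J$.

Return $\bar\beta=u+y_J$, where $u\in V$ attains $\Phi_0(y_J)$. This point is $2^{-J}$-optimal for the $\lambda$-strongly convex function

$$g_S(\beta)+\gamma\sum_{j<J}\|(I-\Pi)\beta-y_j\|.$$

Its minimizer $\beta^\circ$ therefore satisfies $\|\bar\beta-\beta^\circ\|^2\le2^{1-J}/\lambda\le\eta^2$. The optimality condition at $\beta^\circ$ gives $v\in\partial g_S(\beta^\circ)\cap V^\perp$ with $\|v\|\le J\gamma$. By (A.2), $\|v\|_S\le J\gamma\sqrt\rho=\varepsilon$.

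Each primal–dual step needs one kernel product, to compute $AA^*s$. The primal proximal point lies in the span of its argument and the stored $y_j$. The dual proximal map uses only the stored inner products between the $x_i$ and a basis of $V$. The total number of products is therefore

$$O\bigl(1/\rho+\log(1/\delta)+JN\bigr)=O\bigl(J/\sqrt\varepsilon+\log(1/\delta)\bigr).\qquad\square$$
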